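# Two Observers Can Locate the Source of Repeated Diffusions in Large Random Networks

Claude

*Autonomous unpublished manuscript*

How few observers can locate a source that transmits repeatedly? On a tree, repetition only averages out the random propagation delays, and the accuracy never exceeds that of deterministic propagation. We show that cycles remove this ceiling. On a random $d$-regular network with $N$ nodes, two observers that record only arrival times identify the source exactly, with probability tending to one. Under deterministic propagation, any fixed number of observers fails. The number of cascades needed is $N^{\gamma+o(1)}$, where $\gamma\in(0,1)$ is an explicit function of the degree and the delay distribution. With polynomially fewer cascades, no fixed number of randomly placed observers can even shortlist the source among $o(N)$ nodes. The exponent is attained by an estimator of subquadratic complexity.

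Many sources transmit more than once. A spammer sends message after message, and a contaminated site releases repeated pulses. The nodes at which such events can be recorded are few and costly, whereas further events require only patience. It is therefore natural to ask how far waiting can substitute for observers.

Source localization was studied by Shah and Zaman [2] for a snapshot of all nodes, and by Pinto, Thiran and Vetterli [1] for sparse observers. The latter proved a *time-resolution tradeoff* on trees: as the number of cascades grows, the localization probability converges to its value $P_{\max}$ under deterministic propagation. Later work treated the variance of the delays as an obstacle to observer placement [3]. The number of observers needed for one cascade is known for deterministic delays on Erdős–Rényi graphs [4] and for random delays on a path [5]. Repeated snapshots have been analyzed on trees [6], and Bayesian inference on random networks by the cavity method [7]. The law of a passage time *averaged over* a sparse random graph is well understood [8], but this average retains no information about the source. Here we determine how strongly that law depends on the source in a *fixed* typical network. To our knowledge, this gives the first time-resolution tradeoff for networks with cycles.

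We begin with the model. The network $G$ is a uniformly random $d$-regular graph on $N$ nodes, with $d\ge3$ fixed and $b=d-1$. The source $s$ and the $K$ observers are chosen uniformly at random, and $K$ is fixed. The source emits $C$ cascades. In each cascade the edges receive fresh independent delays with a bounded density $f$ on $(0,\infty)$. Node $v$ is informed after time $T(s,v)$, the least total delay of a path from $s$ to $v$. The starting times are unknown, so the data consist of the differences between times recorded within a cascade. The estimator knows $G$, $f$ and the observers, and $P_{\rm loc}$ is the probability that it outputs $s$.

For a delay $\theta$, let $\phi(\lambda)=\mathbf E e^{-\lambda\theta}$, and define the growth rate $\alpha$ by $b\phi(\alpha)=1$. We assume $\mathbf E e^{\alpha\theta/d}<\infty$. This holds for all bounded delays and all log-concave densities, including exponential delays and Gaussian delays truncated at zero. Define

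$$
\gamma=-2\log_b\ \min_{1/2\le u\le1}\ b^{u}\phi(u\alpha). \tag{1}
$$

Then $0<\gamma<1$, and we have the following results.

*Proposition 1 (Two Observers Suffice):* Let $\delta>0$ and $C\ge N^{\gamma+\delta}$. With $K=2$ observers that record only their own arrival times, there is an estimator with $P_{\rm loc}\to1$. Given a sampler for $f$, its complexity is $O(N^{1+\gamma+\delta}\log N)$.

*Proposition 2 (Optimality of the Exponent):* Let $\delta>0$ and $C\le N^{\gamma-\delta}$, and let $K$ be any constant. Every list of $o(N)$ nodes computed from the data contains the source with probability $o(1)$. This holds even if, as in [1], each observer records from which neighbours and at what times it receives the information.

Intuitively, the shortest paths from the source to an observer have about $\log_bN$ edges, and their number and lengths vary from source to source. All paths together deliver the information by an early time $t$ with probability about $\rho=e^{\alpha t}/N$. One particular short path does so with a probability $w\le\rho$. Its presence can be detected after about $\rho/w^2$ cascades, and the best choice of $t$ gives $N^\gamma$. Different values of $t$ are sensitive to different path lengths. A bounded number of them provides a fingerprint that separates the source from all other nodes. The proofs are given in Secs. S1–S3.

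The randomness of the delays is essential. With constant delays all cascades coincide. Since the diameter is $O(\log N)$ with high probability [9], the data then take only $(\log N)^{O(K)}$ values, so $P_{\max}=N^{-1+o(1)}$. Random delays thus raise the localization probability from nearly $1/N$ to nearly one. Two observers are the minimum, since a single arrival time with an unknown starting time carries no information.

When the minimum in (1) is at $u=1/2$, the quantity $\gamma\log b$ is the Rényi divergence of order $1/2$ between $f(\theta)$ and $be^{-\alpha\theta}f(\theta)$. For exponential delays this gives $\gamma=\log_b\frac{(b+1)^2}{4b}$. Table 1 lists some values.

Table 1. The exponent $\gamma$. The Gaussian delays are truncated at zero and have the ratio $\mu/\sigma=4$ used in [1].

| Delays | $d=3$ | $d=4$ | $d=6$ | $d=10$ |
|---|---|---|---|---|
| Exponential | 0.170 | 0.262 | 0.365 | 0.465 |
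| Gaussian | 0.011 | 0.018 | 0.028 | 0.040 |

In summary, on almost every regular network a sublinear number of cascades can replace all but two observers. Several questions remain. We have not determined the factor $N^{o(1)}$, which may dominate at practical sizes. Proposition 2 does not cover observers placed after inspecting the graph. Finally, heterogeneous degrees and an unknown delay distribution require further work.

## Supplemental Material

### S1. Notation and Basic Estimates

We generate $G$ by a uniform matching of $dN$ half-edges. The result is simple with probability bounded away from zero, and is then uniform [9]. It therefore suffices to prove statements that hold with high probability (whp) in this model. Paths are self-avoiding. The *length* of a path is its number of edges, its *time* is its total delay, and a *geodesic* is a path of least time. Distances refer to length.

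Fix a small $\varepsilon>0$ and a large constant $c_0$, independent of $\varepsilon$. Put

$$
r=\log_bN,\quad R=\lceil\varepsilon r\rceil,\quad t_N=\frac{\log N}{\alpha},\quad t_\pm=t_N\pm c_0\varepsilon\log N,\quad \rho(t)=\frac{e^{\alpha t}}N .
$$

We write $X\lesssim Y$ for $X\le N^{O(\varepsilon)}Y$. If $F_\ell$ is the distribution function of a sum of $\ell$ delays, then

$$
F_\ell(t)\le\phi(\lambda)^\ell e^{\lambda t}\quad(\lambda\ge0),\qquad\text{in particular}\quad b^\ell F_\ell(t)\le e^{\alpha t}. \tag{S1}
$$

All time bounds below are $O(\log N)$. By (S1) with $\lambda=2\alpha$, paths longer than a large multiple of $\log N$ contribute less than any prescribed power of $N$, and we omit them. Sums over lengths and positions then have polylogarithmically many terms.

We also use the following counting rule. Given an exposed subgraph with $N^{O(\varepsilon)}$ edges, the expected number of new paths of length $\ell=O(\log N)$ between two given free half-edges is $\Theta(b^\ell/N)$.

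Let $\mu(\lambda)=-\phi'(\lambda)/\phi(\lambda)$, $\mu=\mu(0)$ and $\nu=\mu(\alpha)$. For $x=\mu(\lambda)$, let $I(x)=-\lambda x-\log\phi(\lambda)$. Because $f$ is bounded, the density of a sum of $\ell$ delays at $\ell x$ is

$$
\Theta\big(\ell^{-1/2}e^{-\ell I(x)}\big), \tag{S2}
$$

uniformly for $\lambda$ in compact subsets of $(0,\infty)$. This is the saddlepoint approximation [10].

The function $\Lambda(u)=\log(b^u\phi(u\alpha))$ is strictly convex and vanishes at $0$ and $1$. Also $\Lambda'(u)=\log b-\alpha\mu(u\alpha)$, and $\Lambda(u)>(u-1)\log b$ for $u<1$. Hence $0<\gamma<1$, and the minimizer $u_*$ in (1) is less than $1$. Put $x_*=\mu(u_*\alpha)$. We have $\Lambda'(u_*)\ge0$, $(2u_*-1)\Lambda'(u_*)=0$ and $-2\Lambda(u_*)<\Lambda'(1)$. These give

$$
\nu<x_*\le\frac{\log b}\alpha,\qquad 2I(x_*)+\alpha x_*=(1+\gamma)\log b,\qquad \alpha\nu<(1-\gamma)\log b. \tag{S3}
$$

Since $b\phi(u_*\alpha)^2=b^{1-2u_*-\gamma}<1$, (S1) with $\lambda=u_*\alpha$ gives

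$$
b^\ell F_\ell(t)^2e^{-\alpha t}\lesssim N^{-\gamma}\qquad\text{for }\ell\ge(1-O(\varepsilon))r,\ \ t\le t_+ . \tag{S4}
$$

(The log-concave case of our tail assumption is seen as follows. The hazard rate increases to some $\zeta\le\infty$. If $\zeta$ is finite, then $\phi(\alpha)\le\zeta/(\zeta+\alpha)$, so $\alpha/d<\zeta$.)

Given a bounded set of roots, consider subgraphs $J$ with at most $\log^2N$ edges in which every component contains a root. The *excess* of $J$ is its number of edges minus its number of non-root nodes.

*Lemma 1:* (a) Whp every such $J$ of excess $x$ has at least $(1-\varepsilon)rx$ edges. (b) For every constant $A$, with probability $1-O(N^{-A})$, all nodes $u,v$ and lengths $\ell$ satisfy

$$
\#\{\text{paths of length }\ell\text{ from }u\text{ to }v\}\lesssim\max(1,b^\ell/N). \tag{S5}
$$

*Proof.* Deleting non-root leaves preserves the excess. The remaining graph can be built from the roots in $x$ steps, each of which walks from a known node until it meets a known node. A step of length $\ell$ has $O(b^\ell\log^4N/N)$ realizations in expectation. So the expected number of these graphs with at most $(1-\varepsilon)rx$ edges is at most $N^{-\varepsilon x/2}$. This proves (a).

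For (b), take $u,v$ as roots and add $u$–$v$ paths of length at most $(1-\varepsilon)r$ one at a time. Each path with a new edge raises the excess. By the same estimate and a union bound, the excess never reaches a large constant $M$. So there are at most $2^M$ such paths. For longer paths, choose the initial edges freely. ∎

Suppose that a bounded number of balls of radius $R$ have been exposed and are disjoint trees. Call their free half-edges *ports*. A *route* is a path between two ports whose interior avoids the balls. A *group* consists either of all ports of a ball, with the centre as base, or of all ports below one neighbour of the centre, with that neighbour as base. The *offset* of a port is its time to the base inside the ball, minus the least such time in its group.

*Lemma 2:* Take two groups in different balls. With probability $1-N^{-\omega(1)}$ over the graph and the delays, each group has at least $N^{\varepsilon/3}$ ports of offset at most $2\mu R$, and some route between the groups has time plus offsets at most $t_+$. If half-edges are marked independently with probability $o(1)$, the route can be required to avoid marks.

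*Proof.* Fix a path from the base to a leaf. A side branch leaves it at each of its first $\lfloor R/2\rfloor$ nodes. By the law of large numbers and Markov's inequality, with probability $1-o(1)$ half the leaves of a given branch are within time $2\mu R$ of the path. The branches are independent, so all of them fail with probability $N^{-\omega(1)}$. A union bound covers the fastest path and proves the first claim.

The law of large numbers for the density $be^{-\alpha\theta}f(\theta)$ gives constants $\ell,x$ with $b^\ell F_\ell(\ell x)\ge4e^{(\alpha-\varepsilon)\ell x}$. Starting from the ports just found, grow generations as follows. Explore $\ell$ steps from each current half-edge and keep the free half-edges reached within time $\ell x$. Discard any such block that meets a mark or a previously seen node.

While $O(N^{1/2+\varepsilon})$ nodes have been seen, each pairing has conditional probability $o(1)$ of causing such a loss. By Azuma's inequality, each generation is larger than the last by a factor $e^{(\alpha-\varepsilon)\ell x}$, except with probability $N^{-\omega(1)}$. Both sides thus reach $N^{1/2+\varepsilon}$ free half-edges by time $t_N/2+O(\varepsilon\log N)$. These two sets are joined by an unmarked edge of delay below the median, except with probability $e^{-\Omega(N^{2\varepsilon})}$. ∎

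### S2. Proof of Proposition 2

**Reduction.** Expose the balls of radius $R$ around $s$ and the observers. Whp they are disjoint trees, and we condition on this. There are $m=O(N^\varepsilon)$ ports. The ports of $s$ form the source group. The $k=dK$ neighbours $v_j$ of the observers are the bases of $k$ terminal groups.

Delete the balls, keeping the ports as nodes of degree one, and call the remaining random graph $\mathcal H$. Call the delays inside the balls *local*. Let $U_j$ be the least time plus offsets of a route from the source group to group $j$.

Suppose that the geodesic from $s$ to $v_j$ last enters its ball through group $j'$. Comparison with the route attaining $U_{j'}$ shows that the routes on this geodesic have total time at most $U_{j'}$. By Lemma 2 we may assume $U_{j'}\le t_+$. The expected number of pairs of disjoint routes of total time at most $t_+$ is $\lesssim1/N$. So, except with probability $\lesssim1/N$, each of these geodesics contains a single route. The data of a cascade, including directions, are then a function of the local delays and of $\Delta=(U_j-U_1)_j$.

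**A variance inequality.** Expose $\mathcal H$ breadth-first from the ports. The *depth* of an edge is its distance from the ports. An edge is a *collision* if it is exposed by pairing with an *active* half-edge, meaning a free half-edge at a node already seen. Let $\mathcal E$ be the event that no edge of depth less than $(\frac12-2\varepsilon)r$ is a collision. It holds whp, and it implies that every route has length at least $(1-4\varepsilon)r-2$. Put

$$
\omega_e=\mathbf 1\{e\text{ is a collision}\}+\min(1,b^{{\rm depth}(e)}/N).
$$

The next lemma refines the usual switching martingale [11].

*Lemma 3:* Let $\Phi(\mathcal H)$ depend only on the components containing ports, up to relabelling of the other nodes and half-edges. Let $a_e\ge0$ vanish outside these components. Suppose that whenever $\mathcal H'$ is obtained by re-pairing two edges $e_1,e_2$ into $e_3,e_4$,

$$
|\Phi(\mathcal H)-\Phi(\mathcal H')|\le a_{e_1}(\mathcal H)+a_{e_2}(\mathcal H)+a_{e_3}(\mathcal H')+a_{e_4}(\mathcal H').
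$$

Then ${\rm Var}(\Phi\mid\mathcal E)\lesssim\mathbf E\big[\mathbf 1_{\mathcal E}\sum_ea_e^2\omega_e\big]$.

*Proof.* On $\mathcal E$, the initial exposure is unique up to relabelling. It therefore suffices to sum the later martingale variances.

At a step that pairs $h$, let $h'$ be its partner, and let $x$ be an independent uniform free half-edge other than $h$. Exchange $h'$ and $x$ to obtain $\mathcal H'$. The map $(\mathcal H,x)\mapsto(\mathcal H',h')$ preserves the conditional law. All inactive partners give the same conditional mean of $\Phi$. Hence, with $\chi=\mathbf 1\{h'\text{ or }x\text{ is active}\}$, the variance of this step is at most

$$
\tfrac12\mathbf E\big[(\Phi(\mathcal H)-\Phi(\mathcal H'))^2\chi\big]\le4\,\mathbf E\big[(a_{e(h)}^2+a_{e(x)}^2)\chi\big],
$$

where $e(h)$ and $e(x)$ are the edges of $\mathcal H$ containing $h$ and $x$.

Average over $x$ and sum over the steps. An edge exposed at step $n$ receives total weight at most a constant times

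$$
\mathbf 1\{\text{collision}\}+(m+n)\log N/N.
$$

Finally, $n=O(\min(N,mb^{\rm depth}))$. ∎

**Fluctuations of the density.** Fix the local delays and a set $\mathcal S$ of source ports. Let $p_{\mathcal H}(y)$ be the density of $U$ on the event that the optimal route to group $1$ starts in $\mathcal S$. Put $\rho_*(y)=\prod_j\rho(y_j)$.

*Lemma 4:* For $y\in[0,t_+]^k$, ${\rm Var}(p_{\mathcal H}(y)\mid\mathcal E)\lesssim N^{-\gamma}\rho_*(y)$.

*Proof.* Call a union $\mathcal T$ of $k$ routes, one from the source group to each terminal group, a *tree* if it has no cycle when the source ports are identified. The optimal routes form a tree. Let $W(\mathcal T)$ be the probability that, for every $j$, route $j$ without its last edge has time at most $y_j$. Each last edge belongs to one route only. Integrating over these $k$ delays bounds the density at $y$ of the times along $\mathcal T$ by $\|f\|_\infty^kW(\mathcal T)$.

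Deleting an edge $e$ has no effect unless $e$ lies on the optimal tree. Thus $|p_{\mathcal H}(y)-p_{\mathcal H-e}(y)|$ is at most the sum of two densities. In the first, the optimal tree of $\mathcal H$ contains $e$ and has times $y$. This is at most $\|f\|_\infty^k\sum_{\mathcal T\ni e}W(\mathcal T)$.

In the second, the optimal tree $\mathcal T_0$ of $\mathcal H-e$ has times $y$, and an optimal route of $\mathcal H$ uses $e$. Identify the ports within each group. The piece of this route around $e$, between consecutive visits $z,z'$ to $\mathcal T_0$, improves the arrival time at $z'$. Insert this piece. Then remove the segment $\sigma$ of $\mathcal T_0$ that leads to $z'$ from the preceding branch point or the root, where $z$ counts as a branch point.

The result is a tree $\mathcal T\ni e$ with times at most $y$, and $\sigma$ is edge-disjoint from it and has time at most $t_+$. Integrating over the last edges of $\mathcal T_0$ bounds this contribution by $\|f\|_\infty^kW(\mathcal T)F_{|\sigma|-1}(t_+)$.

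Let $a_e$ be the sum of all these bounds. It is nondecreasing in the edge set, so Lemma 3 applies. Always $a_e\le N^{O(1)}$, so by Lemma 1(b) we may assume (S5). Given $\mathcal T$, the ends of $\sigma$ and of the inserted piece have $\lesssim1$ choices. Also $\max(1,b^\ell/N)F_{\ell-1}(t_+)\lesssim1$. Therefore

$$
a_e\lesssim\sum_{\mathcal T\ni e}W(\mathcal T).
$$

Classify the pairs $(\mathcal T,e)$ by their ports, shape, segment lengths and the position of $e$. There are $\lesssim1$ types, so by Cauchy–Schwarz we may treat one type. Let $X_e$ be its contribution to the last sum. Bounding one factor of $X_e^2$ by its maximum gives

$$
\mathbf E\sum_eX_e^2\omega_e\lesssim X_{\max}\cdot\bar X\cdot\bar\omega .
$$

Here $X_{\max}$ bounds $X_e$ under (S5), $\bar X=\mathbf E\sum_eX_e$, and $\bar\omega$ bounds the mean of $\omega_e$ given that $\mathcal T$ is present.

Build $\mathcal T$ one route at a time. A segment of length $\ell$ that attaches terminal $j$ contributes a factor $\max(1,b^\ell/N)F_{\ell-1}(y_j)\lesssim1$ to $X_{\max}$. It contributes a factor $O(b^\ell F_{\ell-1}(y_j)/N)=O(\rho(y_j))$ to $\bar X$. In particular, $\bar X\lesssim\rho_*(y)$. There are three cases.

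(i) *On one side of $e$ in $\mathcal T$, no port is within $r$ steps.* Take the route through $e$ that ends soonest after $e$. Let $\ell_1\le\ell_2$ be the lengths of its two sides, so that $\ell_2>r$. By (S1) and (S5), $X_{\max}\lesssim\max(b^{-\ell_1},1/N)$.

The depth of $e$ is at most $\ell_1$. If $e$ is a collision, both its ends reach ports within $\ell_1+1$ steps without using $e$. When $\ell_1+1\le r$, this requires an additional path of length at most $\ell_1+1$ between nodes of $\mathcal T$ or ports. Hence $\bar\omega\lesssim\min(1,b^{\ell_1}/N)$, and the product is $\lesssim\rho_*(y)/N$.

Otherwise, $\mathcal T$ contains a path between two ports with at most $r$ edges on each side of $e$. Given $e$, this path has $\lesssim1$ choices. Let $j$ be its terminal downstream of $e$. Let $\ell_0\ge0$ be the length of the *trunk* that joins the source port to this path.

(ii) *$\ell_0\le r$.* The trunk also has $\lesssim1$ choices. If route $j$ has length $\ell$, then

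$$
X_{\max}\lesssim F_{\ell-1}(y_j),\qquad \bar X\lesssim b^\ell F_{\ell-1}(y_j)e^{-\alpha y_j}\rho_*(y).
$$

On $\mathcal E$, only types with $\ell\ge(1-O(\varepsilon))r$ occur. By (S4), the product is $\lesssim N^{-\gamma}\rho_*(y)$.

(iii) *$\ell_0>r$.* Now the path joins two terminals, whose routes share the trunk. Split $W$ further according to the integer part $\tau$ of the time of the trunk. Then

$$
X_{\max}\lesssim b^{\ell_0}F_{\ell_0}(\tau+1)/N\lesssim e^{\alpha\tau}/N.
$$

In $\bar X$, the trunk contributes $O(e^{\alpha\tau})$, and each of the two terminals gains a factor $e^{-\alpha\tau}$. So $\bar X\lesssim e^{-\alpha\tau}\rho_*(y)$, and the product is $\lesssim\rho_*(y)/N$. ∎

Now let $\mathcal S$ be the whole source group, and put $q(y)=\mathbf E[p_{\mathcal H}(y)\mid\mathcal E]$ and $t_0=(1-\gamma)t_N$.

*Lemma 5:* Suppose that the local delays satisfy the first conclusion of Lemma 2. If $t_0-O(\varepsilon\log N)\le y_j\le t_-$ for all $j$, then $q(y)\gtrsim\rho_*(y)$.

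*Proof.* Choose $k$ source ports with offsets $c_j\le2\mu R$, and a port of offset zero in each terminal group. Consider systems of $k$ disjoint routes joining these ports, with lengths $\lfloor(y_j-c_j)/\nu\rfloor$. By (S3), these lengths exceed $r$ when $\varepsilon$ is small. The counting rule and (S2) show that the expected total density of such systems at $y$ is $\gtrsim\rho_*(y)$.

Condition on one system and its delays. If it is not optimal, some additional path of time at most $t_-$ joins two of its nodes or ports. This has probability at most $N^{3\varepsilon}\rho(t_-)=o(1)$, since $c_0$ is large. If $\mathcal E$ fails, an additional path of length at most $(1-4\varepsilon)r+O(1)$ starts at the system or at a port, and ends on the system, at a port or on itself. This has probability at most $N^{3\varepsilon-4\varepsilon}=o(1)$. ∎

**Conclusion.** Let $p^\Delta$ and $q^\Delta$ be the densities of $\Delta$ under $p_{\mathcal H}$ and $q$. Write $p^\Delta=p_1+p_2$ and $q^\Delta=q_1+q_2$, where the first parts come from $y\in[t_0,t_+]^k$. Then

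$$
\big(\sqrt{p^\Delta}-\sqrt{q^\Delta}\big)^2\le2(p_1-q_1)^2/q^\Delta+2(p_2+q_2).
$$

The second parts have mean mass $\lesssim\rho(t_0)=N^{-\gamma}$, by (S1) and Lemma 2.

Given a value of $\Delta$ arising from $[t_0,t_+]^k$, let $\bar y$ be the vector with these differences and largest coordinate $t_+$. Lemma 4 gives $\mathbf E[(p_1-q_1)^2\mid\mathcal E]\lesssim N^{-\gamma}\rho_*(\bar y)$. Lemma 5, applied to the translates of $\bar y$ with largest coordinate in $[t_--1,t_-]$, gives $q^\Delta\gtrsim\rho_*(\bar y)$. The region of integration has polylogarithmic volume.

Now average over the local delays and apply data processing. The law $P_{G,s}$ of the data of one cascade satisfies

$$
\mathbf E\big[{\rm Hel}^2(P_{G,s},Q)\mid\mathcal E\big]\lesssim N^{-\gamma},
$$

where ${\rm Hel}$ is the Hellinger distance. By symmetry of the labels, the law $Q$ depends on neither $G$ nor $s$.

Squared Hellinger distance is subadditive over independent cascades. Taking $\varepsilon$ small compared with $\delta$, we find that $P_{G,s}^{\otimes C}$ and $Q^{\otimes C}$ are whp at total variation distance $o(1)$. Under $Q^{\otimes C}$ the data are independent of the source, so a list of size $o(N)$ contains it with probability $o(1)$. This proves Proposition 2. ∎

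We record a consequence for later use.

*Lemma 6:* Let $o$ be an observer. Whp over $G$, each edge at $s$ starts the geodesic from $s$ to $o$ with probability at least $1/(2d)$ given $G$.

*Proof.* Repeat the reduction and Lemma 4 with a single terminal group, consisting of all ports of $o$. Let $\mathcal S$ be the ports below the given edge. Integrate $p_{\mathcal H}$ over $[0,t_+]$ and over the local delays. The result has variance $\lesssim N^{-\gamma}$, and mean $1/d-o(1)$ by symmetry. Whp it differs from the required probability by $o(1)$. ∎

### S3. Proof of Proposition 1

**The estimator.** By (S3), we can choose $x_0\in(\nu,x_*)$ such that the number $\gamma'$ defined by

$$
(1+\gamma')\log b=2I(x_0)+\alpha x_0
$$

is less than $\min(1,\gamma+\delta/2)$. Let $\lambda<\alpha$ satisfy $\mu(\lambda)=x_0$. Put $t=x_0r$, $\rho=\rho(t)$, $w=e^{\lambda t}\phi(\lambda)^r$ and $\kappa=(1-\gamma')/4$. Then

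$$
N^{-\gamma'}\le w\le\rho\le N^{-c},\qquad \rho/w^2=N^{\gamma'},\qquad \rho N^{-1/2}\le wN^{-2\kappa}. \tag{S6}
$$

We next choose a small $\eta$, and then a much smaller $\varepsilon$. The letter $c$ denotes positive constants independent of both. We write $X\lesssim_\eta Y$ for $X\le N^{O(\eta)}Y$, and $r'$ for any quantity of the form $(1-O(\eta))r$.

Let $D=\lceil3/\eta\rceil$. For $1\le i,j\le D$, put

$$
h_i=\big\lceil(\tfrac12+2\eta+i\eta/D)r\big\rceil,\qquad r_i=2h_i+1,\qquad t_j=x_0r_j,
$$

$$
g_v^j=\mathbf P\big(T(v,o_1)-t_j\le T(v,o_2)-t_N\ \big|\ G\big).
$$

Call $v$ *admissible* if its ball of radius $R$ is a tree and its distance from both observers is at least $(1-\varepsilon)r$.

*Lemma 7:* There is $\xi=wN^{-O(\eta)}$ such that whp $s$ is admissible, $g_s^j\lesssim_\eta\rho$ for all $j$, and $\max_j|g_v^j-g_s^j|>\xi$ for every admissible $v\ne s$.

This implies Proposition 1. Estimate $(g_s^j)_j$ by frequencies in $C_0=\lceil N^{\gamma+\delta}\rceil$ observed cascades. Estimate every $(g_v^j)_j$ from $C_0$ simulated cascades, and output the admissible node whose vector is closest in the maximum norm.

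By Bernstein's inequality, whp every estimate of a probability $g$ has error $O(\sqrt{g\log N/C_0}+\log N/C_0)$. By (S6), $C_0\xi^2/\rho\ge N^{\delta/2-O(\eta)}$. Hence the error for $g_v^j$ is $o(\xi+|g_v^j-g_s^j|)$, and the output is $s$. Each simulation needs only two runs of Dijkstra's algorithm, one from each observer. Admissibility can be checked in time $O(N^{1+\varepsilon})$. This gives the stated complexity.

We prove Lemma 7 in four steps. The idea that distance profiles distinguish the nodes of a random regular graph goes back to Bollobás [12]. Step 4 uses the chain method for the Littlewood–Offord problem [13].

**Step 1: independent switches.** Mark each half-edge independently with probability $N^{-\eta}$. Explore breadth-first from $s$ and $o_1$ to depth $h_D$, except that marked half-edges leaving the depths $h_i$ are not explored.

For $\beta\in\{1,2\}$, let $A_{\beta i}$ be the set of such half-edges at depth $h_i$, in branch $\beta$ of the tree of $s$, that are still free at the end. Define $B_{\beta i}$ in the same way for $o_1$. The tree path from the root to one of these half-edges is its *strand*. Each pairing meets a known node with probability at most $N^{-1/3}$. So whp all these sets have size $\Theta(b^{h_i}N^{-\eta})$.

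An edge is *internal*, of class $(\beta,i)$, if both its half-edges lie in $A_{\beta i}\cup B_{\beta i}$. It is a *cross* edge if it joins $A_{\beta i}$ to $B_{\beta i}$. By Chebyshev's inequality, whp each class has $\Theta(b^{2h_i}N^{-1-2\eta})$ cross edges, and the same order of internal edges. This number lies between $\Omega(N^{2\eta})$ and $O(N^{4\eta})$.

Let $H$ be $G$ without its internal edges, and let $Z$ be the set of half-edges left unmatched in $H$. Group the internal edges of each class into pairs at random, leaving at most one over. This divides $Z$ into quadruples and leftover pairs. Given the exploration, $H$ and this division, the quadruples are matched independently, each uniformly among three possibilities.

Call $z\in Z$ *clean* if, with probability at least $1-1/\log N$ over the delays, every node $u$ of its strand has $T_H(u,o_2)>t_-$. The construction does not involve $o_2$, which is uniform. By (S1), the expected number of nodes within time $t_-$ of a given node is at most $N^{1-c\varepsilon}$. So whp a fraction $1-o(1)$ of each class is clean.

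A quadruple is *usable* if it is clean and has two half-edges in $A$ and two in $B$. It is *on* if it is matched by two cross edges, and *off* otherwise.

Let $M_v$ be the least time of a path of length $R$ from $v$. Call the outcome *good* if the following hold.

- The conclusions of Lemma 1 hold with roots $s,o_1,o_2$, and that of Lemma 6 holds for $o_2$.
- We have $|Z|\lesssim_\eta1$, and each class has $\Omega(N^{2\eta})$ usable quadruples.
- For every admissible $v$,

$$
\mathbf P\big(T(v,o_2)>M_v+M_{o_2}+t_+\big)\le N^{-3}, \tag{S7}
$$

even after all marked edges outside the radius-$R$ balls of $v$ and $o_2$ are deleted.

The last condition holds whp by Lemma 2, Markov's inequality and a union bound. So the outcome is good whp. In a good outcome $s$ is admissible, by Lemma 1(a).

**Step 2: geometry.** Assume that the outcome is good and that $v\ne s$ is admissible. Let $J$ consist of $n\le3$ internal edges with their strands. It has excess $n$ and $(1+O(\eta))nr$ edges. By Lemma 1(a), two strands share at most $O(\eta)r$ edges, and raising the excess of $J$ by $x\in\{1,2\}$ takes at least $xr'$ further edges. This gives the following facts about paths in $H$.

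(a) Distinct elements of $Z$ are at distance at least $r'$. Any path from an $A$-strand to a $B$-strand, or from a strand to $o_2$, has length at least $r'$.

(b) The only paths of length at most $0.6r$ from $s$ or $o_1$ to $Z$ are the strands.

(c) Suppose that $v$ is *near*, meaning ${\rm dist}_H(v,s)\le r/5$. Let $[v,s]$ be a shortest path, and choose a branch $\beta$ that it does not use. A path of length at most $0.6r$ from $v$ to a half-edge of a class $(\beta,i)$ must be $[v,s]$ followed by an $A$-strand. Otherwise at most $0.8r$ edges would raise the excess.

(d) Suppose that $v$ is not near, and take $\beta=1$. Then at most four elements of $Z$ are within distance $0.6r$ of $v$.

To prove (d), note that a path of length at most $0.6r$ from $v$ to $Z$ cannot come within $r/20$ of $s$ or $o_1$. If it did, (b) would put $v$ within $r/5$ of that root. If such paths led to three different internal edges, they would connect three pieces of $J$ that are disjoint away from the roots. They would raise the excess by two with at most $1.8r$ edges, which is impossible.

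Call a usable quadruple of a class $(\beta,i)$ *free*, unless it contains one of the exceptions in (d). Freeze all other internal edges. An *intermediate graph* consists of $H$, the frozen edges, and any partial matching inside the free quadruples. Its edges inside free quadruples are also called free.

In an intermediate graph, (a) shows that a path shorter than $r'$ uses at most one internal edge. Together with (a)–(d), this yields the following.

- The bound (S5) holds with $\lesssim_\eta$.
- Free edges are at distance at least $r/2$ from $v$ and $o_1$.
- We have ${\rm dist}(v,o_1)\ge r'$, and all strands are at distance at least $r'$ from $o_2$.
- The bound (S7) holds, because free edges are marked and lie outside the two balls.

The same statements hold for $s$ in place of $v$, with all internal edges counted as free.

**Step 3: the effect of one edge.** Let $e$ be a free edge of class $(\beta,i)$ in an intermediate graph $G'$. Put

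$$
\partial_v^j=g_v^j(G')-g_v^j(G'-e),\qquad w_{ij}=e^{-r_iI(t_j/r_i)}=wN^{\pm O(\eta)}.
$$

We claim that

$$
\begin{aligned}
&|\partial_s^j-\partial_v^j|\le wN^{-c}&&\text{if $e$ is not a cross edge},\\
&|\partial_s^j-\partial_v^j|\lesssim w_{ij},\qquad \partial_s^i-\partial_v^i\gtrsim w_{ii}&&\text{if $e$ is a cross edge}.
\end{aligned}\tag{S8}
$$

If $e$ is a cross edge, let $\pi_s$ be the path from $s$ to $o_1$ formed by $e$ and its strands. If also $v$ is near, let $\pi_v$ be $[v,s]$ followed by $\pi_s$. In all other cases these paths are undefined. The next estimates apply to both $v$ and $s$.

*Removing the local delays.* We discard the event in (S7). The geodesic to $o_2$, without its first and last $R$ edges, then has time at most $t_+$. Call a path from $v$ to $o_1$ *$L$-fast* if, without its first $R$ edges, it has time at most $t_j+L+t_+-t_N$. Call it *fast* if it is $M_{o_2}$-fast. If the event defining $g_v^j$ occurs in $G'$ or in $G'-e$, then the geodesic of $G'$ to $o_1$ is fast.

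The variable $M_{o_2}$ is at most the average time of $d$ disjoint paths of length $R$. Our tail assumption therefore gives $\mathbf P(M_{o_2}\ge L)\lesssim e^{-\alpha L}$. Also, $M_{o_2}$ increases with the delays, whereas the existence of paths with given upper bounds on their times is a decreasing event.

By Harris's inequality [14], such a decreasing event and $\{M_{o_2}\ge L\}$ are negatively correlated. Sum over integers $L\le10t_N$. A bound $Xe^{\alpha L}$ for an event involving $L$-fast paths then gives a bound $\lesssim X+N^{-10}$ for fast paths. Omitting $O(R)$ edges costs only $N^{O(\varepsilon)}$ in (S1).

In particular, (S1) and (S5) give $g_s^j\lesssim_\eta\rho$. Using the optimal parameter in (S1), which is less than $\alpha$, also gives

$$
\mathbf P(\pi_s\text{ is fast})\lesssim w_{ij}. \tag{S9}
$$

We now show that three error events have probability at most $wN^{-c}$.

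*Error 1: a path through $e$ other than $\pi_v$ is fast.* Its two sides have lengths at least $r/2$. By (a)–(d), one of them is longer than $0.6r$.

If both lengths are at most $r$, there are $\lesssim_\eta1$ such paths. Each is $L$-fast with probability $\lesssim_\eta e^{\lambda L}w\phi(\lambda)^{r/10}$. Otherwise, the number of paths of total length $\ell$ is $\lesssim_\eta b^\ell N^{-3/2}$. These contribute $\lesssim_\eta e^{\alpha L}\rho N^{-1/2}$, and (S6) applies.

*Error 2: the geodesic to $o_1$ is fast and the geodesic to $o_2$ uses $e$.* The two geodesics share a trunk of length $\ell_0$ and then follow disjoint legs of lengths $\ell_1$ and $\ell_2$. For $\lambda'\in\{\lambda,\alpha\}$, the exponential Markov inequality bounds the probability of the two time constraints by

$$
\lesssim_\eta e^{\lambda'(t+L)}\,\phi(\lambda'+\alpha)^{\ell_0}\,\phi(\lambda')^{\ell_1}\,Nb^{-\ell_2}. \tag{S10}
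$$

Let $\vartheta=\phi(\lambda+\alpha)/\phi(\lambda)<1$.

Suppose first that $e$ is on the trunk. Outside Error 1, the geodesic to $o_1$ is $\pi_v$, and the trunk ends on its $B$-strand. Thus $\ell_0\ge r/2$ and $\ell_2\ge r'$. There are $\lesssim_\eta b^{\ell_2}/N$ legs to $o_2$, so the total is $\lesssim_\eta e^{\lambda L}w\vartheta^{r/2}$.

Suppose next that $e$ is on the leg to $o_2$, with $\ell_3$ edges of that leg before it. The part after $e$ has length at least $r'$. Summing over that part replaces $Nb^{-\ell_2}$ in (S10) by $b^{-\ell_3}$. It remains to count triples of legs that join a centre to $v$, $o_1$ and $e$.

- If $\max(\ell_0,\ell_1)\ge(1-\kappa)r$, first choose the path formed by the leg to $e$ and the shorter of the other two legs. Its length is at least $r/2$. Then choose the remaining leg. The count is $\lesssim_\eta b^{\ell_0+\ell_1+\ell_3}N^{\kappa-3/2}$. With $\lambda'=\alpha$, the total is $\lesssim_\eta e^{\alpha L}\rho N^{\kappa-1/2}\le e^{\alpha L}wN^{-\kappa}$.
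- Otherwise $\ell_0\ge\kappa r/2$, because $\ell_0+\ell_1\ge r'$. Choosing the leg from $e$ first gives a count $\lesssim_\eta b^{\ell_3}$. With $\lambda'=\lambda$, the total is $\lesssim_\eta e^{\lambda L}w\vartheta^{\kappa r/2}$.

*Error 3, needed for $s$ only: $\pi_s$ is fast, and so is a path that avoids $e$.* The second path contains a piece joining the two strands of $e$ that is edge-disjoint from $\pi_s$. This piece has length at least $r'$. If it lies in $H$, this is (a). If it uses another internal edge, then by (a) its first and last segments in $H$ each have length at least $r'-h_i$. By independence, the probability for $L$-fast paths is

$$
\lesssim_\eta we^{\lambda L}\min(1,\rho e^{\alpha L})\le we^{\alpha L}\rho^{1-\lambda/\alpha}.
$$

*The main term.* Let $Y_v=T_{G'}(v,o_2)$ and define

$$
\mathcal A_v=\{{\rm time}(\pi_v)-t_j\le Y_v-t_N\},\qquad \mathcal B_v=\{T_{G'-e}(v,o_1)-t_j\le Y_v-t_N\},
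$$

where $\mathcal A_v$ is empty if $\pi_v$ is undefined. Outside Errors 1 and 2, the event defining $g_v^j$ is $\mathcal A_v\cup\mathcal B_v$ in $G'$, and $\mathcal B_v$ in $G'-e$. Therefore

$$
\partial_v^j=\mathbf P(\mathcal A_v\setminus\mathcal B_v)+O(wN^{-c}).
$$

The triangle inequality gives $\mathcal A_v\subseteq\mathcal A_s$. With (S9), this proves the upper bounds in (S8). With Error 3, it gives

$$
\partial_s^i-\partial_v^i\ge\mathbf P(\mathcal A_s\setminus\mathcal A_v)-O(wN^{-c}).
$$

We now bound this probability from below, for $j=i$. Let $e_1$ be the edge of $[v,s]$ at $s$ if $v$ is near, and any edge at $s$ otherwise. Choose $c_1>0$ with $\mathbf P(\theta<c_1)\le1/(4d)$, and $c_2>0$ with $b\phi(2\alpha)e^{2\alpha c_2}<1$. Put

$$
Y^+=t_++4\mu R,\qquad n=\lceil(Y^+-t_-)/c_2\rceil=O(\varepsilon r).
$$

Let $\pi'$ be $\pi_s$ without its first $n$ edges. By (a) and (b), $\pi'$ is at distance at least $n$ from $s$. Let $\mathcal W$ be the event that the following three conditions hold.

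1. Every path of length $n$ from $s$ has time at least $c_2n$, and the first $n$ edges of $\pi_s$ have time at most $2\mu n$.
2. Every node $u$ of $\pi_s$ has $T_{H-\pi'}(u,o_2)>t_-$.
3. The geodesic of $H-\pi'$ from $s$ to $o_2$ has time $Y\le Y^+$, and it starts with $e_1$, whose delay is at least $c_1$.

This event is independent of the delays on $\pi'$. Conditions 1 and 2 hold with probability $1-o(1)$, by (S1), the law of large numbers and cleanliness. They force every path of $H$ from $s$ to $o_2$ that uses $\pi'$ to have time greater than $c_2n+t_-\ge Y^+$.

By (S7), the geodesic of $G$ from $s$ to $o_2$ has time at most $Y^+$ with probability $1-o(1)$. By (S1), (S5), (S7) and Step 2, it uses an internal edge with probability $\lesssim_\eta N^{-1/2}$. Lemma 6 now gives $\mathbf P(\mathcal W)\ge1/(5d)$. On $\mathcal W$ we have $T_H(s,o_2)=Y=t_N+O(\varepsilon\log N)$.

Require in addition that

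$$
{\rm time}(\pi_s)-t_i+t_N\in(Y-c_1,\,Y].
$$

This asks the $r_i-n$ delays of $\pi'$ to have their sum in a window of width $c_1$ at $t_i+O(\varepsilon\log N)$. By (S2), the joint probability is $\gtrsim w_{ii}$.

Apply Error 2 to $s$ and to each of the $\lesssim_\eta1$ internal edges of $G'$. Except on a part of this event of probability at most $wN^{-c}$, we obtain $Y_s=Y$, so $\mathcal A_s$ holds. If $v$ is near, it can reach $o_2$ by joining the geodesic from $s$ at the far end of $e_1$. This gives

$$
Y_v\le{\rm time}([v,s])+Y-2c_1,
$$

so $\mathcal A_v$ fails. This proves (S8).

**Step 4: anticoncentration.** Fix $v\ne s$. Condition on the observers, the marks, the exploration, $H$ and the division into quadruples. These determine $\beta$ and the free quadruples. Condition also on the frozen edges.

For each free quadruple, reveal one of its two on-matchings: the actual one if it is on, and a random one otherwise. In each class, reveal a random ordering of the free quadruples in which those that are on come first. The graph is now determined by the numbers $k_1,\dots,k_D$ of quadruples that are on. These are independent binomial variables with success probability $2/3$.

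If some value of $(k_i)$ gives a good outcome with $v$ admissible, then each binomial has $\Omega(N^{2\eta})$ trials. Every value of $(k_i)$ then has probability $O(N^{-\eta D})=O(N^{-3})$. Moreover, (S8) then holds in all intermediate graphs.

Put $\Gamma^j=g_s^j-g_v^j$. Increasing $k_i$ by one deletes two non-cross edges and inserts two cross edges. By (S8), this increases $\Gamma^i$ by $\gtrsim w_{ii}$, and it changes each $\Gamma^j$ by $\lesssim w_{ij}$ in absolute value.

The function $I(x)+\lambda x+\log\phi(\lambda)$ is nonnegative and vanishes only at $x_0$. Hence, for some $c_\eta>0$ independent of $\varepsilon$,

$$
w_{ii}=e^{\lambda t_i}\phi(\lambda)^{r_i},\qquad w_{ij}\le N^{-c_\eta}e^{\lambda t_j}\phi(\lambda)^{r_i}\quad(i\ne j).
$$

Take two different vectors $(k_i)$ and $(k_i')$, and choose $i$ to maximize $|k_i-k_i'|\,\phi(\lambda)^{r_i}$. Move from one vector to the other, one coordinate at a time. If $\varepsilon$ is small compared with $c_\eta$, then $\Gamma^i$ changes by at least

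$$
|k_i-k_i'|\,w_{ii}\big(N^{-O(\varepsilon)}-DN^{O(\varepsilon)-c_\eta}\big)>2\xi
$$

for a suitable $\xi=wN^{-O(\eta)}$. So at most one vector has $\max_j|\Gamma^j|\le\xi$.

The probability that the outcome is good, $v$ is admissible and $\max_j|\Gamma^j|\le\xi$ is therefore $O(N^{-3})$. A union bound over $v$ proves Lemma 7, and with it Proposition 1. ∎
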